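# The Limits of Aggregating Locally Trained Classifiers, for Any Number of Parties

Claude

*Autonomous unpublished manuscript*

## Abstract

Parties who cannot share their data can train linear classifiers locally and publish a perturbed average. With many parties, both the variance and the privacy noise disappear, so a well-designed local learner might compensate for small local datasets. In this paper, we ask how small the datasets can be when the local learners are arbitrary and the number of parties is unlimited. For logistic regression with regularization parameter $\lambda$, the answer is $1/\lambda$ records per party, up to logarithmic factors. This is what a single party needs to learn alone. Below it, every average is in the worst case asymptotically no better than the zero classifier. For support vector machines with $n$ records per party, the optimal excess risk of averaging is $\min\{1,1/(\lambda n)\}$ up to factors logarithmic in $n$, for every number of parties. In contrast, $O(1/\sqrt\lambda)$ records suffice for the squared loss. The lower bounds embed a secret sharing scheme and its decoder in the training distribution.

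## 1 Introduction

Sensitive records are often spread over many owners, each holding only a few. Pathak, Rane and Raj [1] proposed that each of $K$ parties train a regularized logistic regression classifier, and that a secure protocol release the average with added noise. They explain their analysis by the intuition that the aggregate is held back by the party with the least data.

Their protocol does not depend on how the local classifiers are trained. A party could submit a classifier with enormous variance and very little bias, and leave the variance to be averaged away. In this paper, we ask whether their intuition survives this freedom: *can sufficiently many parties, using the best possible local learner, make up for each party being small?*

Ordinary sample complexity bounds do not answer this. Their standard hard instance is uniform on $d$ orthonormal vectors with unknown labels. One party needs order $d$ records to learn it. Yet if each party holds a single record $(x,y)$ and submits a suitable multiple of $yx$, the average converges to the optimal classifier. For the squared loss, averaging gives a quadratic saving on every distribution.

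We prove that for the logistic and hinge losses the worst-case saving is at most polylogarithmic, however many parties there are. We construct distributions on which a good classifier must encode secret bits, while any one party's dataset is exactly independent of those bits. The main difficulty is to hide the bits from $n$ records while keeping the squared norm of the good classifier nearly linear in $n$.

## 2 Aggregate Classifiers

A record consists of features $x$ in the Euclidean unit ball of $\mathbb R^d$ and a label $y\in\{-1,1\}$. We work with $z=yx$. Any distribution $P$ of $z$ is realized by taking an independent uniform label $y$ and setting $x=yz$. The loss and regularized risk of a classifier are

$$L_P(w)=\mathbb E_{z\sim P}\,\ell(\langle w,z\rangle),\qquad J_P(w)=L_P(w)+\lambda\|w\|^2,\qquad 0<\lambda\le1 .$$

We consider the logistic loss $\log(1+e^{-t})$, the hinge loss $(1-t)_+$ and the squared loss $(1-t)^2$. Here $t_+=\max(t,0)$ and $t_-=\max(-t,0)$.

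**Definition** Let each of $D_1,\dots,D_K$ consist of $n$ independent records from $P$. An *aggregate classifier* is

$$\hat w^s=\frac1K\sum_{j=1}^K A_j(D_j,\rho)+\eta, \tag{1}$$

where the $A_j$ are arbitrary measurable maps into $\mathbb R^d$, and the shared randomness $\rho$ and noise $\eta$ are jointly independent of the data. The *optimal excess risk of aggregation* is

$$\mathcal R(n,K,\lambda)=\sup_d\ \inf_{\hat w^s}\ \sup_P\ \Big[\mathbb E J_P(\hat w^s)-\min_wJ_P(w)\Big].$$

The definition covers weighted averages, every local bias correction, and parties with fewer than $n$ records. It does not require privacy, so our lower bounds hold for every privacy parameter.

For a 1-Lipschitz convex loss, replacing one of $m$ records moves the regularized empirical minimizer by at most $1/(\lambda m)$, by strong convexity. The usual stability argument [2] then bounds its expected excess risk by $1/(\lambda m)$. Pooling the data thus achieves $1/(\lambda nK)$. Using the zero classifier or ordinary averaging gives, for the logistic and hinge losses,

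$$\mathcal R(n,K,\lambda)\le\min\Big\{\ell(0),\frac1{\lambda n}\Big\}. \tag{2}$$

The ordinary average has sensitivity at most $1/(\lambda nK)$. In any fixed dimension, the cost of making it differentially private by output perturbation [3] therefore vanishes as $K\to\infty$.

### 2.1 Related Work

Zhang, Duchi and Wainwright [4] show that, under smoothness assumptions, averaged empirical minimizers have mean squared error $O(1/(nK)+1/n^2)$. They improve the second term to $1/n^3$ by a local bias correction. Rosenblatt and Nadler [5] give precise asymptotics for averaging.

The closest result is Theorem 1 of Shamir, Srebro and Zhang [6]. For $\lambda<1/(9\sqrt n)$, they construct a one-dimensional strongly convex problem on which averaged empirical minimizers have excess risk $\Omega(1/(\lambda n))$ for every $K$. They also show that the correction of [4] fails, and suggest that cleverer averaging will not help. Their proofs concern those particular local learners, whereas ours apply to all local learners.

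Other lower bounds for one round of communication restrict message length [7], or show that exponentially many locally private or communication-limited parties are needed [8]. With nonlinear aggregation, the error can tend to zero as $K\to\infty$ with $n$ fixed [9]. To our knowledge, no earlier lower bound for these classifiers nearly matches the single-party guarantee for all local learners and all $K$.

Our tools have well-known sources. Moment matching appears in functional estimation [10], and Bogdanov *et al.* [11] relate secret sharing to polynomial approximation. We use Shamir's scheme [12] in its packed form [13]. Shares are regrouped along an expander as in Alon, Edmonds and Luby [14], with shrinking layers as in Spielman's codes [15]. The decoder is a local linear programming relaxation of the kind introduced by Feldman, Wainwright and Karger [16].

## 3 Construction of the Training Distribution

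Fix $n$. The construction has three phases. For $t\ge1$, put

$$R_t=12+\lfloor t/100\rfloor,\qquad M_t=R_t^{18R_t},\qquad s_t=\sqrt{R_1\cdots R_t},\qquad s_0=1 .$$

Let $r\ge1$ be the least integer with $R_1\cdots R_r\ge n$, so that $r\le1+\log n$. We will need the two estimates

$$\Lambda:=\prod_{t=1}^r\Big(1-\frac6{R_t}\Big)^{-1}\le(er)^{1200},\qquad Z:=\sum_{t=1}^\infty\frac{M_t^2}{s_{t-1}}<\infty. \tag{3}$$

The first follows from $(1-6/R_t)^{-1}\le e^{12/R_t}\le e^{1200/t}$. The second holds because $\log M_t^2=(0.36+o(1))\,t\log t$, while $\log s_{t-1}=(0.5+o(1))\,t\log t$. In particular, $Z$ is a universal constant.

The quantity $\Lambda$ will measure how much decoding amplifies errors, and $Z$ will bound the total weight of the decoder's tests. The linear growth of $R_t$ keeps both under control.

### 3.1 Building a Layered Graph

For $0\le t\le r$, let

$$m_t=R_{t+1}\cdots R_r,\qquad k_t=2R_r^2\,m_t,$$

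with $m_r=1$. Level $t$ has $k_t$ nodes, and the nodes at level $0$ are called *leaves*. We join levels $t$ and $t-1$ by a bipartite multigraph in which each upper node has $R_t^2$ edges and each lower node has $R_t$ edges. We choose it to have the following property.

**(E)** Any $m_t$ nodes at level $t$ and any $m_{t-1}$ nodes at level $t-1$ are joined by fewer than $4R_tm_t$ edges.

Lemma A.1 in the appendix shows that such graphs exist. They are fixed and known to all parties.

### 3.2 Sharing the Secret Bits

Let $\mathbb F_t$ be the field whose size $q_t$ is the power of two in $[2R_t^2,4R_t^2)$. Each node $v$ at level $t$ will carry a symbol $\sigma_v\in\Sigma_t$. We set $\Sigma_r=\{0,1\}$. For $t<r$, we set $\Sigma_t=\mathbb F_{t+1}^{R_{t+1}}$, with one coordinate for each upward edge of $v$.

For $1\le t\le r$, fix an injection of $\Sigma_t$ into $\mathbb F_t^{2R_t}$. One exists because $q_{t+1}^{R_{t+1}}\le(2q_t)^{R_t+1}\le q_t^{2R_t}$. Reserve $2R_t$ points of $\mathbb F_t$, and identify the downward edges of each level-$t$ node with $R_t^2$ other points.

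Let $\mathcal F_t$ be the set of polynomials over $\mathbb F_t$ of degree less than $6R_t$ whose values at the reserved points encode an element of $\Sigma_t$. Denote that element by $\operatorname{sym}(f)$. The symbols are generated as follows.

1. The nodes at level $r$ receive independent uniform bits, which we call the *secret bits*.
2. For $t=r,\dots,1$, each node $v$ at level $t$ independently chooses a uniform $f_v\in\mathcal F_t$ with $\operatorname{sym}(f_v)=\sigma_v$. It writes $f_v(i)$ on each downward edge $i$. Each node at level $t-1$ takes the values on its upward edges as its symbol.

By interpolation, any $4R_t$ or fewer values written by $v$ are jointly uniform, whatever $\sigma_v$ is. Moreover, two distinct members of $\mathcal F_t$ disagree on at least a fraction $1-6/R_t$ of the downward edges.

### 3.3 Turning the Shares into Records

A classifier $w$ has a coordinate $w_{v,f}$ for every node $v$ at a level $t\ge1$ and every $f\in\mathcal F_t$. Write $p_{v,f}=w_{v,f}/s_t$. We think of $p_{v,f}$ as the weight placed on the guess $f_v=f$, although it may be any real number.

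The *tests at level $t$* are the following linear forms in $w$.

1. For each node $v$ at level $t$ and each $f\in\mathcal F_t$, the form $p_{v,f}$.
2. For each edge $i$ from a level-$t$ node $v$ down to a node $u$, the forms
$$T_{i,\tau}(w)=\sum_{g:\ \operatorname{sym}(g)\ne\tau}p_{u,g}\ -\sum_{f:\ f(i)\ne\tau_i}p_{v,f}. \tag{4}$$
For $t\ge2$ we include every $\tau\in\Sigma_{t-1}$. For $t=1$ the first sum is empty, and we include only $\tau=\sigma_u$.

Only the edge tests at level $1$ depend on the random symbols, and each depends on a single leaf.

Since $2q_t^{6R_t}\le M_t$, there are at most $k_tM_t$ tests at level $t$. Each has at most $M_t$ nonzero coefficients in $w$, all of magnitude at most $1/s_{t-1}$. To a level-$t$ test $T$ we associate the vector $z_T$ and weight $\mu_T$ given by

$$\langle w,z_T\rangle=\frac{s_{t-1}}{M_t}\,T(w),\qquad \mu_T=\frac{M_t}{k_ts_{t-1}}.$$

Then $\|z_T\|\le1$, and the total weight is a nonrandom number at most $Z$. Let $Q$ be the random distribution that selects $z_T$ with probability proportional to $\mu_T$. Define the *violation* of a classifier by

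$$V_Q(w)=\mathbb E_{z\sim Q}\langle w,z\rangle_- .$$

Finally, define a nonrandom vector $z_0$ by

$$\langle w,z_0\rangle=\frac1{2\Lambda Zk_r}\sum_{v\text{ at level }r}\ \sum_{f\in\mathcal F_r}p_{v,f}.$$

It satisfies $\|z_0\|\le M_r/(Zs_r)\le1$.

## 4 Theoretical Analysis

### 4.1 Proof of Secrecy

We first show that a single party learns nothing about the secret bits. The independence must be exact, since sufficiently many parties could amplify any leak.

**Theorem 4.1.** *A dataset of $n$ independent draws from $Q$ is independent of the secret bits.*

*Proof.* The indices of the sampled tests are independent of all symbols. Condition on these indices. The dataset is then a function of the symbols on a fixed set $S_0$ of at most $n\le m_0$ leaves.

Define $S_t$ recursively as the set of level-$t$ nodes with at least $4R_t$ edges into $S_{t-1}$. If $|S_{t-1}|\le m_{t-1}$, then $|S_t|<m_t$. Otherwise, $m_t$ nodes of $S_t$ and a superset of $S_{t-1}$ of size $m_{t-1}$ would contradict (E). As $m_r=1$, the set $S_r$ is empty.

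Condition on all symbols at levels $t$ and above. Different level-$t$ nodes write their values independently, and each node outside $S_t$ writes jointly uniform values on its edges into $S_{t-1}$. The conditional law of the symbols on $S_{t-1}$ therefore depends only on the symbols on $S_t$. Hence, if the latter are independent of the secret bits, so are the former. Induction downward from $S_r=\emptyset$ completes the proof. □

### 4.2 Analysis of Excess Error

Throughout, $C$ is a sufficiently large universal constant and

$$\Gamma_n=C\,n\,(1+\log n)^C .$$

The next theorem shows that a classifier of small norm can have positive margin on $z_0$ without violating any test, while an aggregate classifier cannot. The proofs for this subsection are in the appendix.

**Theorem 4.2.** *The construction has dimension at most $\Gamma_n$ and the following properties.*

*(a) For every outcome of $Q$ there is a classifier $w^\circ$ with*
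$$\langle w^\circ,z_0\rangle=1,\qquad V_Q(w^\circ)=0,\qquad \|w^\circ\|^2\le\Gamma_n .$$

*(b) Let $w=\sum_{j=1}^KA_j(D_j)$, where the $A_j$ are any fixed functions and each $D_j$ consists of $n$ independent draws from $Q$. Then, averaging over $Q$ and the data,*
$$\mathbb E\langle w,z_0\rangle\le\mathbb E\,V_Q(w).$$

Mixing $Q$ with a record that rewards margin on $z_0$ gives our result for the classifier studied in [1].

**Theorem 4.3.** *Consider the logistic loss, and suppose that $\delta:=(\lambda\Gamma_n)^{1/4}<1$. There is a finite family of distributions, each with $\min J_P\le3\delta$, such that for every $K$ and every aggregate classifier, some member $P$ satisfies*
$$\mathbb E L_P(\hat w^s)\ge(1-\delta)\log2 .$$
*Consequently, for every $K$,*
$$\log2-4(\lambda\Gamma_n)^{1/4}\ \le\ \mathcal R(n,K,\lambda)\ \le\ \min\Big\{\log 2,\frac1{\lambda n}\Big\}.$$

For any fixed target $\alpha\in(0,\log2)$, the least party size at which some number of parties can reach excess risk $\alpha$ thus lies between $c_\alpha/(\lambda\log^C(e/\lambda))$ and $\lceil1/(\alpha\lambda)\rceil$, where $c_\alpha>0$. When $\lambda\Gamma_n\to0$ and $\lambda nK\to\infty$, the pooled classifier has risk tending to zero on this family. Every aggregate classifier has worst-case loss at least $\log2-o(1)$, and $\log 2$ is the loss of predicting probability $1/2$ on every record.

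The hinge loss has a corner, so it penalizes small violations linearly. The same construction then applies at every level of accuracy.

**Theorem 4.4.** *For the hinge loss, all $n$ and $K$, and $\lambda\le1/32$,*
$$\min\Big\{\frac14,\frac1{256\,\lambda\Gamma_n}\Big\}\ \le\ \mathcal R(n,K,\lambda)\ \le\ \min\Big\{1,\frac1{\lambda n}\Big\}.$$

Neither side involves $K$. For support vector machines, the best possible average improves on the guarantee of a single party by at most a polylogarithmic factor in $n$, whereas pooling improves it by a factor of $K$.

These conclusions depend on the loss. Classical Chebyshev acceleration gives the following contrast.

**Proposition 4.5.** *For the squared loss,*
$$\limsup_{K\to\infty}\mathcal R(n,K,\lambda)\le4e^{-2n\sqrt\lambda}.$$

For example, let $n\approx\lambda^{-3/4}$ and $\lambda\to0$. Sufficiently many parties can then solve least squares classification almost exactly by averaging, while no number of them can obtain a nontrivial guarantee for logistic regression.

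## 5 Conclusion

We showed that the intuition of [1] about small parties holds in the worst case for every local learner and every number of parties. The obstruction comes from averaging and is present without any privacy requirement. Indeed, our hard distributions are supported on one known finite set, so a private histogram learns them as $K\to\infty$ even when $n=1$.

Our constants, including the exponent of the logarithm, are very large, so the results are asymptotic. They concern the convex risk, as do the bounds in [1], and do not give lower bounds on the misclassification rate. We leave open whether the logarithmic factors can be removed, and how fast the logistic excess risk falls above the threshold.

## Appendix

**Lemma A.1.** *For each $1\le t\le r$, there is a multigraph with the degrees specified in Section 3.1 that satisfies (E).*

*Proof.* Write $R=R_t$, $m=m_t$ and $k=2R_r^2$. The two levels have $km$ and $kRm$ nodes, so each side has $kmR^2$ edge endpoints. Match these endpoints uniformly at random.

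The number of pairs of sets in (E) is at most $(ek)^{m+Rm}\le(ek)^{2Rm}$. For a fixed pair, the lower set owns a fraction $1/k$ of the lower endpoints. The probability that the pair is joined by at least $4Rm$ edges is therefore at most

$$\binom{R^2m}{4Rm}k^{-4Rm}\le\Big(\frac{eR}{4k}\Big)^{4Rm}.$$

By the union bound, (E) fails with probability at most $(e^3R^2/(16k))^{2Rm}\le(e^3/32)^{2Rm}<1$. □

**Proof of Theorem 4.2.** By the minimality of $r$, we have $k_0\le2R_r^3n$. Also $k_ts_t^2=k_0$ for every $t$. The dimension is thus at most $\sum_tk_tM_t\le Zk_0\le\Gamma_n$.

*(a)* Set $p_{v,f}=2\Lambda Z\cdot\mathbf 1\{f=f_v\}$. Tests of the first kind are nonnegative, and the edge tests at level $1$ vanish. At higher levels,

$$T_{i,\tau}=2\Lambda Z\big(\mathbf 1\{\sigma_u\ne\tau\}-\mathbf 1\{(\sigma_u)_i\ne\tau_i\}\big)\ge0 .$$

The resulting classifier has $V_Q(w^\circ)=0$ and $\langle w^\circ,z_0\rangle=1$. By (3),

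$$\|w^\circ\|^2=4\Lambda^2Z^2\sum_{t=1}^rk_ts_t^2=4\Lambda^2Z^2rk_0\le\Gamma_n .$$

*(b)* We first prove a deterministic inequality for an arbitrary $w$. Define the weight on wrong symbols at a node by

$$W_v=\sum_{f:\ \operatorname{sym}(f)\ne\sigma_v}p_{v,f},$$

with $W_v=0$ at the leaves. Let $\overline W_t$ be its average over level $t$. Let $N_t$ be the sum of $T(w)_-$ over all tests at level $t$.

Fix $v$ at level $t\ge1$, and let $\Delta(f)$ be the fraction of its downward edges on which $f$ and $f_v$ disagree. By the distance property in Section 3.2,

$$0\le\Delta(f)-(1-6/R_t)\,\mathbf 1\{\operatorname{sym}(f)\ne\sigma_v\}\le1 .$$

It follows that

$$(1-6/R_t)\,W_v\le\sum_f\Delta(f)\,p_{v,f}+\sum_f(p_{v,f})_- .$$

Let $u(i)$ be the lower endpoint of edge $i$. Since $(\sigma_{u(i)})_i=f_v(i)$, equation (4) gives

$$\sum_f\Delta(f)\,p_{v,f}=\frac1{R_t^2}\sum_i\Big(W_{u(i)}-T_{i,\sigma_{u(i)}}(w)\Big),$$

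where $i$ ranges over the downward edges of $v$. Now average over $v$. All lower nodes have the same degree, so

$$(1-6/R_t)\,\overline W_t\le\overline W_{t-1}+N_t/k_t .$$

As $\overline W_0=0$, induction gives $\overline W_r\le\Lambda\sum_tN_t/k_t$.

Each level-$t$ test satisfies $\mu_T\langle w,z_T\rangle_-=T(w)_-/k_t$, and the total weight is at most $Z$. Hence $\sum_tN_t/k_t\le ZV_Q(w)$. Define the vector $h$ by $\langle w,h\rangle=\overline W_r/(\Lambda Z)$. We have shown that

$$\langle w,h\rangle\le V_Q(w)\qquad\text{for every }w. \tag{5}$$

The vector $h$ depends only on the secret bits. By Theorem 4.1, for each $v$ at level $r$ and each $f\in\mathcal F_r$, the event $\operatorname{sym}(f)\ne\sigma_v$ has probability $1/2$ given $D_j$. Thus $\mathbb E[h\mid D_j]=z_0$, and

$$\mathbb E\langle A_j(D_j),h\rangle=\mathbb E\langle A_j(D_j),z_0\rangle .$$

All these variables take finitely many values, so the expectations exist. Summing over $j$ and applying (5) proves (b). □

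**Proof of Theorem 4.3.** Let $P$ output the vector $\delta z_0$ with probability $1-\delta$, and a draw from $Q$ otherwise. The outcomes of $Q$ give a finite family of distributions.

Put $B=\log(1/\delta)$. The classifier $(B/\delta)w^\circ$ has margin $B$ on $\delta z_0$ and nonnegative margin on the support of $Q$. Since $\delta B^2\le1$,

$$\min J_P\le e^{-B}+\delta\log2+\frac{\lambda\Gamma_nB^2}{\delta^2}=\delta+\delta\log2+\delta^2B^2\le3\delta .$$

The logistic loss satisfies both $\ell(t)\ge\log2-t/2$ and $\ell(t)\ge t_-$. Using also $V_Q\ge0$, we obtain for every $w$

$$\begin{aligned}L_P(w)&\ge(1-\delta)\Big(\log2-\frac\delta2\langle w,z_0\rangle\Big)+\delta V_Q(w)\\&\ge(1-\delta)\log2+\frac{\delta(1-\delta)}2\big(V_Q(w)-\langle w,z_0\rangle\big).\end{aligned} \tag{6}$$

Each party's dataset can be generated from $n$ draws from $Q$ together with independent coins, which select mixture components and labels. Condition on these coins and on $(\rho,\eta)$. Then $\hat w^s$ has the form in Theorem 4.2(b), with $\eta$ absorbed into one summand. The last term of (6) therefore has nonnegative conditional expectation.

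Removing the conditioning, we get $\mathbb EL_P(\hat w^s)\ge(1-\delta)\log2$ on average over $P$, and hence for some $P$. Subtracting $3\delta$ gives the lower bound on $\mathcal R$. The upper bound is (2). □

**Proof of Theorem 4.4.** Add one coordinate, and let $P$ output

- $(1/2,\,0)$ with probability $1/2$;
- $(1/2,\,z/2)$, where $z\sim Q$, with probability $1/4$;
- $(-1/2,\,z_0/2)$ with probability $1/4$.

These vectors lie in the unit ball. Write a classifier as $(2+2\beta,w)$. Its risk is

$$\frac{\beta_-}2+\frac14\mathbb E_{z\sim Q}\Big(\beta+\frac{\langle w,z\rangle}2\Big)_-+\frac14\Big(2+\beta-\frac{\langle w,z_0\rangle}2\Big)_++4\lambda(1+\beta)^2+\lambda\|w\|^2 .$$

Apply the inequalities $(\beta+a)_-\ge a_--\beta_+$, $a_+\ge a$ and $(1+\beta)^2\ge1+2\beta$. The terms involving $\beta$ then sum to $\beta_-/4+8\lambda\beta$, which is nonnegative for $\lambda\le1/32$. The risk is therefore at least

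$$\frac12+4\lambda+\frac18\big(V_Q(w)-\langle w,z_0\rangle\big).$$

Condition as in the preceding proof and apply Theorem 4.2(b) to the component $w$. Every aggregate classifier has expected risk at least $1/2+4\lambda$ on average over $P$.

On the other hand, for $0\le\theta\le4$, the classifier $(2,\theta w^\circ)$ has risk at most

$$\frac12+4\lambda-\frac\theta8+\lambda\theta^2\Gamma_n .$$

Taking $\theta=\min\{4,1/(16\lambda\Gamma_n)\}$ makes the excess risk at least $\theta/16$, as claimed. The upper bound is (2). □

**Proof of Proposition 4.5.** Let $H=\mathbb Ezz^T+\lambda I$, $b=\mathbb Ez$ and $w_P=H^{-1}b$. Then

$$J_P(w)-J_P(w_P)=(w-w_P)^TH(w-w_P).$$

Taking $w=0$ shows that $w_P^THw_P\le1$. With $\mathsf T_n$ the Chebyshev polynomial of degree $n$, define $g(x)=\sum_{k<n}c_kx^k$ by

$$1-xg(x)=\frac{\mathsf T_n(1+2\lambda-2x)}{\mathsf T_n(1+2\lambda)} .$$

A party with records $z_1,\dots,z_n$ submits $\sum_{k<n}c_kH_1\cdots H_k\,z_n$, where $H_i=z_iz_i^T+\lambda I$. By independence, this vector has mean $g(H)b$. Its norm is bounded in terms of $n$ and $\lambda$ alone, so the variance of the average tends to zero as $K\to\infty$, uniformly in $P$ and $d$.

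The spectrum of $H$ lies in $[\lambda,1+\lambda]$, where the numerator above has magnitude at most $1$. The excess risk of $g(H)b$ is consequently at most

$$\mathsf T_n(1+2\lambda)^{-2}\le4(1+\sqrt\lambda)^{-4n}\le4e^{-2n\sqrt\lambda}.\qquad\square$$
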